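# Submodularity of Averaged Output Volumes of the Reachable Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** For any fixed output matrix, the log volume of the outputs reachable with unit energy is a submodular function of the actuator set. We ask whether this survives when the outputs are unknown at design time and the volume is averaged over them. For a uniformly random output of dimension $m<n$ and $p\ge 0$, we show that the logarithm of the $p$-th power mean of the volume is submodular exactly when $p\le 2$. In particular, the surface area and every other intrinsic volume of the reachable ellipsoid are log-submodular. For negative integers $p$ the exact condition is $p\ge -n$, and the endpoint is the log determinant. We also determine all log-submodular nonnegative combinations of intrinsic volumes. The main tool is a differential equation that preserves real stable polynomials.

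## I. Introduction

Actuators are often installed in a network before it is known which quantities they will have to steer. Cortesi, Summers and Lygeros [1] proved that $\log\det W$ is submodular in the actuator set, where $W$ is the controllability Gramian. They proved the same for $\log\det(QWQ^T)$ with any fixed full-rank output matrix $Q$. These metrics measure the volume of the reachable ellipsoid and of one of its projections.

When $Q$ is unknown, the natural objective is the expected volume of the projection. Is its logarithm still submodular? This does not follow from [1], since averaging before taking the logarithm can destroy submodularity (Section IV). Plausible statements of this kind can also be false: Olshevsky [2] disproved the claim in [1] that $-\operatorname{tr}W^{-1}$ is submodular.

Metrics of the form $\operatorname{tr}f(W)$ are by now understood through the matrix monotonicity of $-f'$ [3]–[5], but averaged volumes are not of this form. In convex geometry, Fradelizi, Madiman, Meyer and Zvavitch [6] proved, for ellipsoids under matrix addition, that volume is log-submodular and that the ratio of volume to surface area is monotone. The corresponding statements for Minkowski sums of zonoids are false [7]. Intrinsic volumes of ellipsoids were expressed as one-dimensional integrals in [8], and power means of projection volumes were studied in [9]. To our knowledge, their submodularity has not been considered.

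Let $M_{m,p}$ be the $p$-th power mean of the reachable volume over outputs of dimension $1\le m\le n-1$, and let $V_m$ be the $m$-th intrinsic volume. Our results are as follows.

1. For real $p\ge0$, $\log M_{m,p}$ is submodular if and only if $p\le2$. The case $p=1$ covers the intrinsic volumes.
2. For integers $p<0$, $\log M_{m,p}$ is submodular if and only if $p\ge-n$.
3. A nonnegative combination of intrinsic volumes is log-submodular if and only if it has one term, or involves only $V_0,V_1$, or involves only $V_{n-1},V_n$.

Some positive cases are known or easy. The values $p=0$ and $p=-n$ follow from [1], and $m=1$ with $0<p\le2$ follows from concavity. The value $p=2$ gives an elementary symmetric polynomial of the eigenvalues, to which the theory of hyperbolic polynomials applies; see [10] for related design criteria. We do not decide non-integer $p$ in $(-n,0)$.

Section II defines the metrics, Section III proves the results, and Section IV gives two examples.

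## II. Geometric Controllability Measures

### A. The reachable ellipsoid

Consider $\dot x=Ax+B_Su$ with $A\in\mathbb R^{n\times n}$ Hurwitz. The matrix $B_S$ consists of a fixed block $B_0$ and a subset $S$ of a finite set of candidate columns. The Gramian is additive:
$$W_S=W_0+\sum_{b\in S}W_b,\qquad W_b=\int_0^\infty e^{At}bb^Te^{A^Tt}\,dt\succeq0,$$
where $W_0$ is the Gramian of $B_0$. Up to closure, the states reachable with unit energy form the ellipsoid $\mathcal E(W)=W^{1/2}\mathbb B$, where $\mathbb B$ is the unit ball. We write $\kappa_m$ for the volume of the unit ball of $\mathbb R^m$.

### B. Measures of its size

*1) Power means of the output volume.* Let $Q\in\mathbb R^{m\times n}$ be uniformly distributed among matrices with orthonormal rows. The reachable outputs $Q\mathcal E(W)$ have volume $\kappa_m\det(QWQ^T)^{1/2}$. Define
$$M_{m,p}(W)=\big(\mathbb E\det(QWQ^T)^{p/2}\big)^{1/p},$$
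with the geometric mean at $p=0$ and with $M_{0,p}=1$. Smaller $p$ gives more weight to outputs that are hard to control.

The family connects three metrics of [1]: $M_{1,2}^2=\operatorname{tr}W/n$, $M_{m,-n}^2=(\det W)^{m/n}$ (see (11) below), and $M_{1,p}^2\to\lambda_{\min}(W)$ as $p\to-\infty$. For $p>0$, $M_{m,p}$ is continuous on the semidefinite cone and is positive exactly when $\operatorname{rank}W\ge m$. It can therefore compare uncontrollable selections.

We use two standard facts. First, a standard Gaussian $m\times n$ matrix factors as $G=(GG^T)^{1/2}Q$ with independent factors [11]. Hence
$$\mathbb E\det(GWG^T)^{p/2}=\mathrm{const}\cdot M_{m,p}(W)^p,\qquad p>m-n-1. \tag{1}$$
Second, Jacobi's identity for complementary minors gives
$$M_{m,p}(W)=(\det W)^{1/2}M_{n-m,p}(W^{-1}). \tag{2}$$

*2) Intrinsic volumes.* By Kubota's formula [12], $V_m(\mathcal E(W))$ is a positive constant times $M_{m,1}(W)$. It does not depend on the ambient dimension, and for an $m$-dimensional ellipsoid it is the $m$-dimensional volume. We have $V_0=1$, while $V_1$, $V_{n-1}$ and $V_n$ are proportional to mean width, surface area and volume. All can be evaluated by the integrals in [8].

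*3) Valuations.* By Hadwiger's theorem [12], the nonnegative, increasing, motion invariant valuations on convex bodies are exactly the sums $\sum_m w_mV_m$ with $w_m\ge0$. One example is the volume of the states reachable within a tolerance $\varepsilon$:
$$\operatorname{vol}(\mathcal E+\varepsilon\mathbb B)=\sum_{m=0}^n\kappa_{n-m}\,\varepsilon^{n-m}\,V_m(\mathcal E). \tag{3}$$

## III. Actuator Placement with Averaged Metrics

### A. Submodularity and mixed derivatives

We call a function $f$ on positive definite matrices *submodular* if $S\mapsto f(W_S)$ is a submodular set function for every system and candidate set with $W_0\succ0$. The following criterion is a form of the ray argument in [1]. Here $D_X$ denotes the derivative in direction $X$.

**Lemma 1.** *For smooth $f$, the following are equivalent:*

1. *$f$ is submodular.*
2. *For all $W\succ0$ and $X,Y\succeq0$,*
$$f(W)+f(W+X+Y)\le f(W+X)+f(W+Y). \tag{4}$$
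3. *$D_XD_Yf(W)\le0$ for all $W\succ0$ and all $X,Y\succeq0$ of rank one.*

*Proof.* By bilinearity, 3) extends to all $X,Y\succeq0$. Integrating over $W+sX+tY$, $0\le s,t\le1$, gives 2), and additivity of the Gramian then gives 1). For 1)⇒3), take $A=-I/2$, so that $W_b=bb^T$. Let $B_0=W^{1/2}$, use two candidates $\varepsilon x$ and $\pm\varepsilon y$, and let $\varepsilon\to0$. ∎

If $f=\log\varphi$ and $\varphi$ is continuous on the semidefinite cone, the multiplicative form of (4) extends to singular $W$. We use this without further comment.

Let $\nu$ be a finite positive measure on matrices $Q$ with orthonormal rows, where the number of rows may vary. For $\alpha\ne0$, put $\Phi(W)=\int\det(QWQ^T)^\alpha d\nu$. Write $\langle\cdot\rangle$, Var and Cov for moments under the probability measure $\det(QWQ^T)^\alpha d\nu/\Phi(W)$. Define the orthogonal projection
$$\Pi=W^{1/2}Q^T(QWQ^T)^{-1}QW^{1/2},\qquad \Pi_{uv}=u^T\Pi v.$$
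For $X=W^{1/2}uu^TW^{1/2}$ and $Y=W^{1/2}vv^TW^{1/2}$, we have $D_X\log\det(QWQ^T)=\Pi_{uu}$ and $D_XD_Y\log\det(QWQ^T)=-\Pi_{uv}^2$. Therefore
$$-\frac1\alpha D_XD_Y\log\Phi=\Gamma:=\langle\Pi_{uv}^2\rangle-\alpha\operatorname{Cov}(\Pi_{uu},\Pi_{vv}). \tag{5}$$
So $\alpha^{-1}\log\Phi$ is submodular exactly when $\Gamma\ge0$ for all $W,u,v$. The first term reflects submodularity for fixed $Q$. The covariance is the effect of averaging.

### B. Nonnegative moments of the output volume

**Theorem 1.** *Let $1\le m\le n-1$ and $p\ge0$. Then $\log M_{m,p}$ is submodular if and only if $p\le2$.*

To bound the covariance in (5), we need a lemma on stable polynomials. A polynomial is *stable* if it has no zero with all variables in the open upper half-plane $\mathbb H$. By Hurwitz's theorem, a nonzero limit of stable polynomials of bounded degree is stable. If $P$ is stable, factoring it in $z_i$ shows that
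$$\operatorname{Im}(\partial_iP/P)\le0\quad\text{on }\mathbb H^n. \tag{6}$$

**Lemma 2.** *Let $1\le m\le n-1$, $\Lambda=\operatorname{diag}(\lambda)\succ0$ and $Z=\operatorname{diag}(z)$. For every real $\gamma$, the polynomial*
$$P(z)=\mathbb E\big[\det(QZQ^T)\det(Q\Lambda Q^T)^\gamma\big]$$
*is stable.*

The proof deforms $\Lambda$ from the identity. Propagating stability along a particle evolution is an idea of Borcea, Brändén and Liggett [13], who treated symmetric exclusion; the evolution here is asymmetric. The identities in Step 1 are of Knizhnik–Zamolodchikov type (compare [14]), and Step 3 follows the method of Lieb and Sokal [15].

*Proof.* Let $q_1,\dots,q_n$ be the columns of $Q$. Put
$$N=\sum_i\lambda_iq_iq_i^T,\qquad\Delta=\det N,\qquad K_{ij}=q_i^TN^{-1}q_j.$$
For an $m$-element set $T$, let $d_T=\det(q_i)_{i\in T}$. By Cauchy–Binet,
$$P=\sum_Tc_T\prod_{i\in T}z_i,\qquad c_T=\mathbb E[d_T^2\Delta^\gamma]>0.$$

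*Step 1: three identities.* Fix $T$. For $i\in T$, let $L_i(q)$ be the determinant $d_T$ with the column $q_i$ replaced by $q$. For $j\notin T$, put $h_{ij}=\gamma\,\mathbb E[d_TL_i(q_j)K_{ij}\Delta^\gamma]$. We claim that, for $i\in T$ and $j\notin T$,
$$\begin{aligned}
c_T-c_{T-i+j}&=2(\lambda_i-\lambda_j)h_{ij},\\
\partial c_T/\partial\lambda_j&=\textstyle\sum_{l\in T}h_{lj},\\
\lambda_i\,\partial c_T/\partial\lambda_i&=\gamma c_T-\textstyle\sum_{l\notin T}\lambda_lh_{il}.
\end{aligned}\tag{7}$$

For the first identity, rotate the columns $i$ and $j$ with velocities $q_i'=q_j$ and $q_j'=-q_i$. Then
$$d_T'=L_i(q_j),\qquad L_i(q_j)'=-d_T,\qquad\Delta'=2(\lambda_i-\lambda_j)K_{ij}\Delta.$$
The law of $Q$ is invariant, so the derivative of $d_TL_i(q_j)\Delta^\gamma$ has mean zero. This is the first identity.

For the other two, note that $\partial c_T/\partial\lambda_l=\gamma\,\mathbb E[d_T^2K_{ll}\Delta^\gamma]$ for every $l$. Cramer's rule $d_Tq_j=\sum_{l\in T}L_l(q_j)q_l$ gives $d_TK_{jj}=\sum_{l\in T}L_l(q_j)K_{lj}$, and hence the second identity. Applying $L_i$ to $q_i=NN^{-1}q_i=\sum_l\lambda_lK_{il}q_l$ gives
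$$d_T=\lambda_iK_{ii}d_T+\sum_{l\notin T}\lambda_lK_{il}L_i(q_l),$$
and hence the third.

*Step 2: the evolution.* After scaling $\Lambda$, we may write $\lambda_i=1-x_i$ with $0\le x_i<1$. Consider the path $\lambda_i(t)=1-tx_i$, $0\le t\le1$. Along it, the last two identities in (7) give
$$\dot c_T=-\gamma\sum_{i\in T}\frac{x_i}{\lambda_i}c_T+\sum_{i\in T,\,j\notin T}\frac{x_i\lambda_j-x_j\lambda_i}{\lambda_i}\,h_{ij}.$$
Since $x_i\lambda_j-x_j\lambda_i=(\lambda_j-\lambda_i)/t$, the first identity eliminates $h_{ij}$:
$$\dot c_T=\sum_{i\in T}\Big[\frac1{2t\lambda_i}\sum_{j\notin T}(c_{T-i+j}-c_T)-\gamma\frac{x_i}{\lambda_i}c_T\Big]. \tag{8}$$
Write $P=P_i^0+z_iP_i^1$, with $P_i^0$ and $P_i^1$ free of $z_i$, and let $\partial=\sum_j\partial_j$. Then (8) reads
$$\dot P=\sum_{i=1}^nz_i\big(a_i(t)\,\partial P_i^0+b_i(t)P_i^1\big),$$
where $a_i=1/(2t\lambda_i)>0$ and $b_i=-(n-m)a_i-\gamma x_i/\lambda_i$ is real.

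*Step 3: stability is preserved.* Let $\mathcal K$ be the set of stable polynomials $\sum_{|T|=m}c_T\prod_{i\in T}z_i$ with all $c_T>0$. For $\theta>0$ and $\varepsilon\ge0$, we claim that the map
$$P\mapsto P_i^0+z_i(\theta P_i^1+\varepsilon\,\partial P_i^0) \tag{9}$$
preserves $\mathcal K$. Indeed, $P_i^0$ is nonzero because $m<n$, so it is stable by Hurwitz's theorem. By (6), both $P_i^1/P_i^0=\lim_{z_i\to0}\partial_iP/P$ and $\partial P_i^0/P_i^0$ have nonpositive imaginary part. A zero of (9) in $\mathbb H^n$ would satisfy
$$1/z_i=-(\theta P_i^1+\varepsilon\,\partial P_i^0)/P_i^0.$$
This is impossible, since $\operatorname{Im}(1/z_i)<0$.

Fix $\tau>0$. Composing the maps (9) over $i$, with $\theta=1+\delta b_i(t)$ and $\varepsilon=\delta a_i(t)$, gives an Euler step of size $\delta$ for (8), up to $O(\delta^2)$ uniformly on $[\tau,1]$. Thus a solution that is in $\mathcal K$ at time $\tau$ is in the closure of $\mathcal K$ at time $1$.

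It remains to handle the singularity at $t=0$. There all $c_T$ are equal, so $P$ is a multiple of the elementary symmetric polynomial $e_m(z)$. This is stable by the Gauss–Lucas theorem applied to $s\mapsto\prod_i(s+z_i)$. Let $c^\tau$ solve (8) with $c^\tau(\tau)=c(0)$. The matrix of (8) is a Markov generator plus a diagonal matrix bounded by a constant $C$ independent of $t$. Therefore
$$\|c^\tau(1)-c(1)\|_\infty\le e^C\|c(0)-c(\tau)\|_\infty\to0\qquad(\tau\to0).$$
So $P$ at time $1$ is a nonzero limit of stable polynomials. ∎

*Proof of Theorem 1.* For $p=0$, the metric is an average of the submodular functions $\frac12\log\det(QWQ^T)$ of [1].

*Sufficiency.* Let $\alpha=p/2\in(0,1]$. By rotation invariance we may assume $W=\Lambda$. Set
$$\mu_i=\langle\Pi_{ii}\rangle,\qquad\rho_{ij}=\langle\Pi_{ii}\Pi_{jj}-\Pi_{ij}^2\rangle.$$
Take $\gamma=\alpha-1$ in Lemma 2 and substitute $z_i=\lambda_i(1+y_i)$. Then
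$$\frac{P(z)}{P(\lambda)}=\big\langle\det(I+\operatorname{diag}(y)\Pi)\big\rangle=1+\sum_i\mu_iy_i+\sum_{i<j}\rho_{ij}y_iy_j+\cdots.$$
By continuity, (6) holds when $z_j=\lambda_j+\sqrt{-1}\,\varepsilon$ and the other coordinates equal those of $\lambda$, for small $\varepsilon>0$. Letting $\varepsilon\to0$ gives the Rayleigh inequality $\partial_j(\partial_iP/P)(\lambda)\le0$, that is,
$$\rho_{ij}\le\mu_i\mu_j\qquad(i\ne j). \tag{10}$$

We now pass to arbitrary directions $u,v$, in the spirit of [16]. Changing the signs of columns of $Q$ preserves the measure $\langle\cdot\rangle$ and conjugates $\Pi$ by a sign matrix. Hence every nonprincipal minor of $\Pi$ has mean zero. With $\omega_{ij}=u_iv_j-u_jv_i$, Cauchy–Binet and Lagrange's identity give
$$\langle\Pi_{uu}\Pi_{vv}-\Pi_{uv}^2\rangle=\sum_{i<j}\rho_{ij}\omega_{ij}^2,$$
$$\langle\Pi_{uu}\rangle\langle\Pi_{vv}\rangle=\Big(\sum_i\mu_iu_iv_i\Big)^2+\sum_{i<j}\mu_i\mu_j\omega_{ij}^2.$$
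Substituting in (5),
$$\Gamma=(1-\alpha)\langle\Pi_{uv}^2\rangle+\alpha\Big(\sum_i\mu_iu_iv_i\Big)^2+\alpha\sum_{i<j}(\mu_i\mu_j-\rho_{ij})\,\omega_{ij}^2.$$
Every term is nonnegative, by (10).

*Necessity.* Let $p>2$, $\alpha=p/2$ and $W(s)=\operatorname{diag}(I_m,s,0,\dots,0)$. Inequality (4) with $X=Y$ would make $\log M_{m,p}(W(s))$ concave in $s$.

Let $G_1$ consist of the first $m$ columns of $G$, and let $g$ be the next column. Then
$$\det(GW(s)G^T)=\det(G_1G_1^T)(1+sH),\qquad H=|G_1^{-1}g|^2.$$
Rotating $g$ to the first axis shows that $H=|g|^2/d^2$, where $d$ is the distance from the first row of $G_1$ to the span of the others. Here $d^2\sim\chi_1^2$, and $\det(G_1G_1^T)$ is $d^2$ times an independent factor. The weight $\det(G_1G_1^T)^\alpha$ therefore changes the law of $d^2$ to $\chi^2_{1+p}$. By (1), $M_{m,p}(W(s))^p$ is proportional to
$$F(s)=\mathbb E(1+sH)^\alpha,\qquad H=\chi_m^2/\chi_{1+p}^2,$$
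with independent numerator and denominator.

We have $\mathbb EH=m/(p-1)$, and Fatou's lemma gives
$$\liminf_{s\downarrow0}(\log F)''(s)\ge\alpha(\alpha-1)\mathbb EH^2-\alpha^2(\mathbb EH)^2.$$
If $p\le3$, then $\mathbb EH^2=\infty$. If $p>3$, then $\mathbb EH^2=\frac{m(m+2)}{(p-1)(p-3)}$, and the right side is positive because $\frac{p-2}{p-3}>\frac p{p-1}$. In both cases concavity fails. ∎

**Corollary 1.** *Let $0<p\le2$ and $\operatorname{rank}W_0\ge m$. For any budget on $|S|$, greedy maximization of $M=M_{m,p}$ achieves*
$$M(W_{\mathrm{greedy}})\ge M(W_{\mathrm{opt}})^{1-1/e}\,M(W_0)^{1/e}.$$

*Proof.* The set function $\log M(W_S)-\log M(W_0)$ is increasing, submodular and zero at $\emptyset$. By [17], the greedy algorithm attains a fraction $1-1/e$ of its optimum. ∎

The substitution $W\mapsto RWR^T$, with $R$ invertible, preserves (4). So the results also cover outputs with independent Gaussian rows of any common nonsingular covariance. Such a weight only adds a constant to $\log\det W$, but for $m<n$ it can change the selection.

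Theorem 1 also shows that an added actuator always helps more, in relative terms, when there are more outputs.

**Corollary 2.** *For $0<p\le2$, $W\succ0$ and $X\succeq0$, the ratio $M_{m,p}(W+X)/M_{m,p}(W)$ is nondecreasing in $m\in\{0,\dots,n\}$. In particular, $V_m/V_{m-1}$ is monotone under inclusion of centered nondegenerate ellipsoids.*

For $m=n$, the last statement is contained in [6].

*Proof.* Let $\Phi_m$ denote the left side of (1), so that $\Phi_m(W\oplus0)=\Phi_m(W)$. Theorem 1 in dimension $n+1$ gives
$$\Phi_m(W)\,\Phi_m((W+X)\oplus s)\le\Phi_m(W+X)\,\Phi_m(W\oplus s).$$
For a standard Gaussian $g\in\mathbb R^m$, dominated convergence and rotation invariance give, as $s\to\infty$,
$$s^{-p/2}\Phi_m(W\oplus s)\to\mathbb E\big(g^T\operatorname{adj}(GWG^T)g\big)^{p/2}=\mathbb E|g|^p\,\Phi_{m-1}(W).$$
Divide the inequality by $s^{p/2}$ and pass to the limit. ∎

### C. Negative moments of the output volume

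Lowering $p$ moves the metric toward the worst output. Submodularity ends where the metric becomes the log determinant.

**Theorem 2.** *Let $1\le m\le n-1$. The function $\log M_{m,p}$ is submodular for $p=-1,-2,\dots,-n$. It is not submodular for any real $p<-n$.*

*Proof.* Put $J_{m,\ell}(W)=\mathbb E\det(QWQ^T)^{-\ell/2}$. For integers $1\le\ell\le n$ we must show that $D_XD_Y\log J_{m,\ell}\ge0$.

Suppose first that $m+\ell\le n$, so that (1) applies. Write
$$\det(GWG^T)^{-\ell/2}=\mathrm{const}\int_{\mathbb R^{m\times\ell}}\exp\big(-\tfrac12\operatorname{tr}\xi^TGWG^T\xi\big)\,d\xi.$$
Average over $G$, and pass to the $r=\min(m,\ell)$ squared singular values $t_a$ of $\xi$ [11]. This gives
$$J_{m,\ell}(W)=\mathrm{const}\int_{t_1>\dots>t_r>0}\ \prod_{a<b}(t_a-t_b)\prod_a\frac{t_a^{(|m-\ell|-1)/2}}{\det(I+t_aW)^{1/2}}\,dt.$$
Normalize the integrand to a probability density $\pi$, and put $R_a=(W+I/t_a)^{-1}$. Differentiation yields
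$$D_XD_Y\log J_{m,\ell}=\frac12\mathbb E_\pi\sum_a\operatorname{tr}(R_aXR_aY)+\frac14\operatorname{Cov}_\pi\Big(\sum_a\operatorname{tr}R_aX,\ \sum_a\operatorname{tr}R_aY\Big).$$

The first term is nonnegative. For the second we use the FKG inequality [18]: if $\pi(t\vee t')\pi(t\wedge t')\ge\pi(t)\pi(t')$ for all $t,t'$, then bounded increasing functions have nonnegative covariance under $\pi$. The hypothesis holds because $\pi$ is a product of one-variable factors and log-concave functions $(t_a-t_b)_+$ of differences. Both sums in the covariance are bounded and increasing in $t$, so the second term is nonnegative too.

Next, the row space of $Q'=(QWQ^T)^{-1/2}QW^{1/2}$ has density
$$(\det W)^{-m/2}\det(Q'W^{-1}Q'^T)^{-n/2}$$
with respect to the uniform law [19]. Since $Q'W^{-1}Q'^T=(QWQ^T)^{-1}$, this density and (2) give
$$J_{m,\ell}(W)=(\det W)^{-m/2}J_{m,n-\ell}(W^{-1})=(\det W)^{(n-m-\ell)/2}J_{n-m,n-\ell}(W). \tag{11}$$
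If $m+\ell>n$ and $\ell\le n$, the last factor either equals $1$ or falls under the first case. The power of $\det W$ is negative, so the claim follows from the submodularity of $\log\det$.

Finally, take $W=I$ and orthonormal $u,v$ in (5). The measure $\langle\cdot\rangle$ does not depend on $p=2\alpha$, so $\Gamma$ is affine in $p$. At $p=0$ it equals $\langle\Pi_{uv}^2\rangle>0$. At $p=-n$ it vanishes, because the metric is then a multiple of $\log\det$ by (11), and $D_XD_Y\log\det(I)=-(u^Tv)^2=0$. Hence $\Gamma=(1+p/n)\langle\Pi_{uv}^2\rangle$, which is negative for $p<-n$. ∎

### D. Combinations of intrinsic volumes

Since each $V_m$ is log-submodular, one might expect the same when the number of outputs is also random. This holds only at the two ends of the range.

**Theorem 3.** *Let $\varphi=\sum_{m=0}^nw_mV_m$, with $w_m\ge0$ not all zero. Then $\log\varphi(\mathcal E(W))$ is submodular if and only if $\varphi$ has one of the forms*
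$$w_mV_m,\qquad w_0V_0+w_1V_1,\qquad w_{n-1}V_{n-1}+w_nV_n.$$

*Proof. Sufficiency.* A single term is covered by Theorem 1, apart from the immediate cases $m=0$ and $m=n$.

For the other two forms, apply (5) with $\alpha=1/2$ and with $\nu$ the mixture given by Kubota's formula. Put $\Pi'=\Pi$ in the first case and $\Pi'=I-\Pi$ in the second. Then $\Pi'\succeq0$ has rank at most one, so $\Pi'_{uu}\Pi'_{vv}=(\Pi'_{uv})^2$. By Cauchy–Schwarz,
$$\operatorname{Cov}(\Pi_{uu},\Pi_{vv})=\langle(\Pi'_{uv})^2\rangle-\langle\Pi'_{uu}\rangle\langle\Pi'_{vv}\rangle\le\operatorname{Var}\Pi'_{uv}=\operatorname{Var}\Pi_{uv}\le\langle\Pi_{uv}^2\rangle.$$
Thus $\Gamma\ge0$.

*Necessity.* Any other $\varphi$ falls under one of two cases.

*Case 1: $w_j,w_m>0$ for some $j\le m-2$.* Let $\mathcal E_{a,b}$ have $m-1$ semiaxes equal to $a>0$, one equal to $b$, and the rest zero. Then $V_l=0$ for $l>m$, and $V_m=\kappa_ma^{m-1}b$.

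For $1\le l\le m-1$, (1) shows that $V_l$ is proportional to $\mathbb E(\det N+b^2g^T\operatorname{adj}(N)g)^{1/2}$. Here $N=a^2G_1G_1^T$ with $G_1$ Gaussian of size $l\times(m-1)$, so $N$ is almost surely invertible. The difference quotient of the integrand at $b=0$ tends to zero and is bounded by the integrable function $(g^T\operatorname{adj}(N)g)^{1/2}$. Hence $V_l(\mathcal E_{a,b})=V_l(\mathcal E_{a,0})+o(b)$, and
$$\frac{\partial}{\partial b}\log\varphi(\mathcal E_{a,b})\Big|_{b=0^+}=\frac{w_m\kappa_ma^{m-1}}{\varphi(\mathcal E_{a,0})}.$$
By (4), this must be nonincreasing in $a$. But it is positive, and it tends to zero as $a\to0$ because $\varphi(\mathcal E_{a,0})\ge\mathrm{const}\cdot a^j$. This is a contradiction.

*Case 2: $\varphi=w_{m-1}V_{m-1}+w_mV_m$, with both weights positive and $2\le m\le n-1$.* Take
$$W=\operatorname{diag}(1/r_1,\dots,1/r_m,s,0,\dots,0),$$
and regard $V_l$ and $\varphi$ as functions of $s$. For independent standard Gaussians $y_0,\dots,y_m$, put
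$$U=\sum_{i=1}^mr_iy_i^2,\qquad\psi(\sigma)=\frac{\mathbb E(y_0^2+\sigma)^{1/2}}{\mathbb E|y_0|}-1.$$
The function $\psi$ is increasing and concave, with $\psi(0)=0$. Integrating $\psi'(\sigma)\propto\mathbb E(y_0^2+\sigma)^{-1/2}$ shows that $\psi(\sigma)\sim\mathrm{const}\cdot\sigma\log(1/\sigma)$ as $\sigma\to0$.

Using (1) and (2) in dimensions $m+1$ and $m$, we obtain
$$V_m(s)=V_m(0)\big(1+\mathbb E\psi(sU)\big),\qquad\frac{V_{m-1}(0)}{V_m(0)}=\mathrm{const}\cdot\mathbb E\sqrt U.$$
Since $\psi(sU)\le\max(1,U)\psi(s)$, dominated convergence gives $\mathbb E\psi(sU)/\psi(s)\to\sum_ir_i$ as $s\to0$.

In contrast, $V_{m-1}(s)-V_{m-1}(0)=O(s)$. Indeed, by (1) this difference is at most a constant times $s\,\mathbb E[(\det N)^{1/2}\operatorname{tr}N^{-1}]$, where $N=G_1\operatorname{diag}(1/r_i)G_1^T$ and $G_1$ is Gaussian of size $(m-1)\times m$. To see that the expectation is finite, note that $N$ lies between two fixed multiples of $G_1G_1^T$. For that matrix, each diagonal term is an independent integrable factor divided by a $\chi_2$ variable, and $\mathbb E\chi_2^{-1}<\infty$.

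Consequently, for a constant $c>0$,
$$\lim_{s\downarrow0}\frac{\log\varphi(s)-\log\varphi(0)}{\psi(s)}=\Theta(r):=\frac{\sum_ir_i}{1+c\,\mathbb E\sqrt U}.$$
By (4), $\Theta$ must be nondecreasing in $r_1$. By continuity this remains true when $r_2=1$ and $r_3=\dots=r_m=0$. There, for a constant $c'>0$,
$$\Theta=\frac{1+r_1}{1+c'\big(1+\mathbb E\psi(r_1y_1^2)\big)}.$$
The denominator has infinite right derivative at $r_1=0$. So $\Theta$ falls below its value at $r_1=0$ for small $r_1$, a contradiction. ∎

**Corollary 3.** *For $n\ge2$ and every $\varepsilon>0$, the volume (3) reachable within tolerance $\varepsilon$ is not log-submodular. Its first-order approximation, volume plus $\varepsilon$ times surface area, is log-submodular.*

## IV. Illustrative Examples

In both examples $A=-I/2$, and $e_i$ denotes the $i$-th unit vector.

### A. A non-uniform random output

Let $n=4$ and $B_0=I$. Suppose the output is the pair of states $(1,2)$ or the pair $(3,4)$, with equal probability. For diagonal $W$, the expected reachable area is proportional to $\sqrt{W_{11}W_{22}}+\sqrt{W_{33}W_{44}}$.

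With candidates $\sqrt3e_1$ and $\sqrt3e_2$, this equals $2$ with neither, $3$ with either one, and $5$ with both. Since $2\cdot5>3\cdot3$, its logarithm is not submodular. Theorem 1 therefore depends on the distribution of $Q$.

### B. Reachability within a tolerance

Let $n=2$, $B_0=e_1$, $b_1=\sqrt{99}\,e_1$ and $b_2=0.1e_2$. Adding $b_2$ changes the semiaxes from $(1,0)$ to $(1,0.1)$ if $b_1$ is absent, and from $(10,0)$ to $(10,0.1)$ if it is present. The perimeter changes from $4$ to about $4.064$ in the first case, and from $40$ to about $40.011$ in the second. The relative gains from $b_2$ are as follows.

| Metric | Without $b_1$ | With $b_1$ |
|---|---|---|
| perimeter | 1.6% | 0.03% |
| area + perimeter | 9.5% | 7.9% |
| area + perimeter + $\pi$ | 5.3% | 7.3% |

The first two rows show diminishing gains, as Theorem 3 requires. The last row is the area reachable within tolerance $1$, and its gain increases.

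## V. Conclusion

The log-submodularity of the reachable output volume survives averaging over a uniformly random output of any fixed dimension. This gives greedy guarantees for all intrinsic volumes of the reachable ellipsoid, including for uncontrollable systems whose initial Gramian has sufficient rank. We also classified the nonnegative and negative integer moments, and the combinations of intrinsic volumes, for which the property holds. Only additivity of the Gramian enters the positive results, so they apply equally to finite horizons, discrete time and sensor selection. We conjecture that $\log M_{m,p}$ is submodular on the whole interval $-n\le p\le2$; the negative non-integer values are not proved here.
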